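# Bilinear Data-Driven Min-Max MPC: The Exact Worst-Case Noise Threshold and Ultimate Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven min-max model predictive control (MPC) scheme of Xie, Berberich, Strässer and Allgöwer for bilinear systems depends on a tuning constant $c=g^2$. With the smallest state weight and the noise bound normalized to one, its guarantees require an optimal cost of at least $g^4$ and ultimately bound the state by $g^2$. For every $g>1$, we determine the best replacements for both constants in the worst case over plants. They are explicit algebraic functions, asymptotic to $\frac{3\sqrt3}{4}g^3$ and its square root. A small convex change of the sum-of-squares (SOS) program attains both. Plants with three states show that no causal controller obeying the input constraint can do better, even if it knows the model. If the quadratic Lyapunov function is replaced by an arbitrary storage function, the worst ultimate bound over all closed loops has order $g^{3/2}$ in dimension one, $g^2/\log g$ in dimension two, and $g^2$ in higher dimensions.

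## I. Introduction

Min-max MPC based on linear matrix inequalities (LMIs) goes back to [3]. A data-driven version with persistent process noise was developed for linear systems in [2] and carried over to bilinear systems in [1]. Later work treats further system classes [4], [5]; see also the survey [6]. In [1], [2], the noise enters the closed-loop guarantees through the number

$$\frac{c^2}{\lambda_{\min}(Q)\lambda_{\min}(G)},\tag{1}$$

where $Q$ is the state weight and $G$ describes the noise bound. The initial optimal cost must be at least (1), and (1) is also the level of the robust positive invariant ellipsoid to which the state converges. We are not aware of an earlier lower bound on what could replace it.

The certificate behind (1) bounds an $\ell_2$-gain, whereas the noise is bounded in amplitude. For a scalar linear transfer function of order $n$, Boyd and Doyle [7] showed that the peak gain is at most $2n+1$ times the $\ell_2$-gain. For nonlinear systems, the equivalences between finite energy gain and input-to-state stability in [8], [9] are qualitative and use changes of coordinates. Peak gains can also be certified by separate LMIs containing a contraction rate [10], [11]. These results do not determine what the program of [1] itself guarantees.

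In this paper, we answer that question exactly. We replace (1) by a smaller threshold, derive the resulting ultimate bound, and prove that both constants are optimal against all causal controllers. The lower bounds use constructed plants with three states and five inputs, so a particular plant may behave better. We then show that the improvement rests on the quadratic form of the Lyapunov function. For general storage functions, we find the sharp order of the ultimate bound in every dimension, which gives a nonlinear counterpart of [7].

Section II recalls the setting. Section III contains the improved scheme and the matching lower bounds. Section IV treats general storage functions. Section V evaluates the constants, and Section VI concludes.

**Notations:** We write $|x|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, $e_i$ for the unit vectors, and $(x)_+$ for the componentwise positive part. A polynomial matrix is SOS if it equals $W^\top W$ for a polynomial matrix $W$. A polynomial is strictly SOS if it remains SOS after some positive constant is subtracted. Blocks determined by symmetry are denoted by $\star$, and $\asymp$ means equality up to absolute constant factors.

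## II. Problem Setup

We consider the system

$$x_{t+1}=\Theta\,\phi(x_t,u_t)+\omega_t,\qquad \phi(x,u)=\begin{bmatrix}x\\u\\u\otimes x\end{bmatrix},\tag{2}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and unknown $\Theta=[A\ \ B\ \ \tilde B]$.

**Assumption 1.** The noise satisfies $\|\omega_t\|_G\le1$ for a known $G\succ0$, both offline and online.

One offline trajectory $x_0^d,u_0^d,\dots,x_T^d$ is available, and $\phi_i=\phi(x_i^d,u_i^d)$. The stage cost has weights $Q,R\succ0$. The online constraints are $\|x_t\|_{S_x}\le1$ and $\|u_t\|_{S_u}\le1$, with $S_x,S_u\succ0$.

Fix $c>\lambda_{\min}(Q)$, an integer $\alpha\geq1$ and a strictly SOS polynomial $d$ of degree $2\alpha$. Consider $\gamma>0$, a symmetric matrix $H$, a polynomial matrix $L$ of degree at most $2\alpha-1$, and SOS polynomials $\tau_i$ of degree at most $2\alpha$. Put

$$Y=\begin{bmatrix}dH\\L\\L\otimes x\end{bmatrix},\quad \Phi=\begin{bmatrix}R^{1/2}L\\ dQ^{1/2}H\end{bmatrix},\quad M=\sum_{i=0}^{T-1}\tau_i\left(\begin{bmatrix}G^{-1}&0\\0&0\end{bmatrix}-\begin{bmatrix}x^d_{i+1}\\-\phi_i\end{bmatrix}\begin{bmatrix}x^d_{i+1}\\-\phi_i\end{bmatrix}^{\!\top}\right).$$

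We call $(\gamma,H,L,\tau)$ a *certificate* if

$$\begin{bmatrix}\begin{bmatrix}d(H-\frac\gamma cI)&0\\0&0\end{bmatrix}-M&\begin{bmatrix}0\\Y\end{bmatrix}&0\\ \star&dH&\Phi^\top\\0&\Phi&\gamma dI\end{bmatrix}\text{ is SOS},\tag{3a}$$

$$\begin{bmatrix}H&H\\H&S_x^{-1}\end{bmatrix}\succeq0,\qquad\begin{bmatrix}dH&L^\top\\L&dS_u^{-1}\end{bmatrix}\text{ is SOS}.\tag{3b}$$

A certificate defines $P=\gamma H^{-1}$, $V(x)=\|x\|_P^2$ and the controller $u(x)=L(x)H^{-1}x/d(x)$. The program of [1], which we call the *original program*, minimizes $\gamma$ over certificates with $V(x_t)\le\gamma$.

We abbreviate

$$q=\lambda_{\min}(Q),\qquad \epsilon=\lambda_{\min}(G)^{-1/2},\qquad g=\sqrt{c/q}>1.$$

The following lemma collects the facts we use from [1].

**Lemma 1** ([1, (21) and proof of Theorem 2]). *Under Assumption 1, every certificate has $H\succ0$, and the closed loop $f(x)=\Theta\phi(x,u(x))$ satisfies*

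$$V(f(x)+\omega)\le V(x)-q|x|^2+c|\omega|^2\quad\text{for all }x,\omega\in\mathbb R^n.$$

*If $V(x)\le\gamma$, then $x$ and $u(x)$ satisfy the constraints.*

The number (1) equals $q\epsilon^2g^4$. If the original program is feasible at $x_0$ with optimal value at least (1), then [1, Theorem 2] gives constraint satisfaction and convergence to an ellipsoid of level (1). This yields $\limsup_t|x_t|\le\epsilon g^2$. Our goal is to find the best functions of $g$ that can replace $g^4$ and $g^2$.

## III. Optimal Guarantees for Bilinear Data-Driven Min-Max MPC

We sharpen the dissipation argument in Section III-A, derive the scheme in Section III-B, and prove optimality in Section III-C.

Let $\lambda\in(0,1)$ be the unique solution of

$$(1-\lambda)(1-\lambda^3)=g^{-2},\tag{4}$$

and define

$$\eta=\frac{\lambda}{(1-\lambda)(1-\lambda^2)^2},\qquad \beta=\eta+g^2,\qquad \Gamma=1+\sqrt{(1-g^{-2})\eta}.\tag{5}$$

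Since $(1-\lambda^2)^2>g^{-2}$, we have $\beta<g^2/(1-\lambda)<g^4$. Together with the Cauchy–Schwarz inequality, this gives

$$g^2<\beta<g^4,\qquad\Gamma\le\sqrt\beta<g^2.\tag{6}$$

As $g\to\infty$, we have $1-\lambda\sim1/(\sqrt3g)$ and hence $\beta\sim\Gamma^2\sim\frac{3\sqrt3}4g^3$.

### A. Consequences of the Dissipation Inequality

After dividing $x$ and $\omega$ by $\epsilon$, and $V$ and $\gamma$ by $q\epsilon^2$, the noise satisfies $|\omega_t|\le1$ and Lemma 1 reads

$$V(f(x)+\omega)\le E(x)+g^2|\omega|^2\quad\forall x,\omega,\qquad\text{where }E(x)=V(x)-|x|^2.\tag{7}$$

We call any $V:\mathbb R^n\to[0,\infty)$ with $V(0)=0$ that satisfies (7) a *storage function* for $f$. Setting $\omega=0$ shows that $E\geq0$ and $f(0)=0$. Setting $x=0$ then gives

$$|x|^2\le V(x)\le g^2|x|^2.\tag{8}$$

The analysis in [1], [2] combines (7) and (8) into

$$V(x_{t+1})\le(1-g^{-2})V(x_t)+g^2.\tag{9}$$

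In the following lemma, we track $E$ instead of $V$. We also test (7) with a fictitious disturbance proportional to the state, an idea familiar from stability radii [12].

**Lemma 2.** *Let $V$ be a quadratic storage function for $f$, and let $x^+=f(x)+\omega$ with $|\omega|\le1$. Then*

$$V(x^+)\le E(x)+g^2,\tag{10a}$$

$$E(x^+)-\eta\le\lambda^2(E(x)-\eta),\tag{10b}$$

$$|x^+|\le1+\sqrt{(1-g^{-2})E(x)}.\tag{10c}$$

*Proof.* Inequality (10a) is immediate from (7).

Next, apply (7) with the disturbance $\omega+(\lambda^{-1}-1)x^+$, for which the successor is $x^+/\lambda$. Multiplying by $\lambda^2$ and writing $r=|x^+|$ yields

$$E(x^+)\le\lambda^2E(x)+g^2(\lambda+(1-\lambda)r)^2-r^2.$$

By (4), $g^2(1-\lambda)^2=(1+\lambda+\lambda^2)^{-1}<1$. The maximum of the last two terms over $r$ is therefore

$$\frac{g^2\lambda^2}{1-g^2(1-\lambda)^2}=\frac{\lambda}{(1+\lambda)(1-\lambda)^2}=(1-\lambda^2)\eta,$$

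which proves (10b).

Finally, apply (7) with the disturbance $f(x)/(g^2-1)$ and use $V\geq|\cdot|^2$. This gives $\frac{g^2}{g^2-1}|f(x)|^2\le E(x)$, and (10c) follows. ∎

### B. Tightened Min-Max MPC Scheme

Let $\nu(x)=(c\epsilon^2-q|x|^2)_+$. At each time $t$, we solve

$$\min_{\text{certificates}}\gamma\quad\text{s.t.}\quad\gamma\geq q\epsilon^2\beta,\qquad\begin{bmatrix}1&x_t^\top&\sqrt{\nu(x_t)}\\ \star&H&0\\ \star&0&\gamma\end{bmatrix}\succeq0\tag{11}$$

and apply $u_t=u(x_t)$. The LMI is equivalent to $V(x_t)+\nu(x_t)\le\gamma$. For fixed $d$, problem (11) is convex and has the same variables as the original program. No switching rule is needed.

We denote the optimal value by $\gamma_t$ and, like [1], take the minimum to be attained. It also suffices to return any feasible point that is no worse than the candidate in the proof below.

**Theorem 1.** *Suppose Assumption 1 holds and (11) is feasible at $t=0$. Then*

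*i) problem (11) is feasible, and the input and state constraints hold, at all times;*

*ii) $0\le\gamma_{t+1}-q\epsilon^2\beta\le\lambda^{2t}(\gamma_0-q\epsilon^2\beta)$ for all $t\geq0$;*

*iii) $\limsup_t|x_t|\le\epsilon\Gamma$.*

*Moreover, (11) is feasible at $t=0$ whenever the hypotheses of [1, Theorem 2] hold.*

*Proof.* We use the normalized units, in which $V+\nu=\max\{V,E+g^2\}$. Let $V_t,E_t$ belong to the solution at time $t$, and put $D_t=(E_t(x_t)-\eta)_+$. Feasibility gives $\beta+D_t\le\gamma_t$. By (10a) and (10b),

$$\gamma':=\max\{\beta,\ V_t(x_{t+1})+\nu(x_{t+1})\}\le\beta+D_t\le\gamma_t.$$

Multiply the certificate by $\gamma'/\gamma_t\le1$. This preserves (3a) by homogeneity, preserves (3b), and leaves $V_t$ unchanged. The result is feasible at time $t+1$, so $\gamma_{t+1}\le\gamma'$. Together with Lemma 1, this proves i).

If $\gamma'=\beta$, then $D_{t+1}=0$. Otherwise,

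$$V_{t+1}(x_{t+1})+\nu(x_{t+1})\le\gamma_{t+1}\le V_t(x_{t+1})+\nu(x_{t+1}),$$

so $E_{t+1}(x_{t+1})\le E_t(x_{t+1})$. In both cases, (10b) gives $D_{t+1}\le\lambda^2D_t$. Now ii) follows from $\gamma_{t+1}\le\beta+D_t$, and iii) follows from (10c).

For the last claim, let $V(x_0)\le\gamma$ with $\gamma\geq g^4>\beta$. By (8), $E(x_0)+g^2\le(1-g^{-2})\gamma+g^2\le\gamma$. The same certificate is thus feasible for (11). ∎

**Remark 1.** Under the hypotheses of [1, Theorem 2], the bound $\epsilon\Gamma$ also holds for the unmodified [1, Algorithm 1]. While its optimal value is at least (1), its solutions also solve (11), by the last paragraph of the proof. By ii) and (6), it therefore switches to a fixed certificate after finitely many steps. From then on, (10b) and (10c) apply.

### C. Lower Bounds for All Causal Controllers

A *causal controller* chooses $u_t$ as an arbitrary function of $x_0,\dots,x_t$ and may depend on the true $\Theta$. In the following theorem, we show that neither constant in Theorem 1 can be lowered. An *instance* consists of a plant (2) with $n=3$ and $m=5$, an offline trajectory, matrices $R,S_x,S_u$, a denominator $d$ with $\alpha=1$, and a state $x_0$.

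**Theorem 2.** *Let $g>1$, $Q=G=I$ and $c=g^2$.*

*i) For every $\beta'<\beta$, there is an instance with the following properties. The original program is feasible at $x_0$ with optimal value at least $\beta'$, and (11) with $\beta'$ in place of $\beta$ is feasible at $x_0$. Yet no causal controller satisfies the constraints for all admissible noise, from $x_0$ or from any other initial state.*

*ii) For every $r<\Gamma$, there is an instance satisfying the hypotheses of [1, Theorem 2] for which every causal controller that obeys the input constraint has $\limsup_t|x_t|\geq r$ under some admissible noise.*

*Proof.* Part I defines the plants, Part II constructs data and a certificate, and Part III constructs the noise. Part IV chooses the parameters.

**Part I.** Let $\gamma>0$ and $P=\operatorname{diag}(p_1,p_2,p_3)$, where $p_1=1/(1-\lambda)$ and $p_2,p_3\in(1,g^2)$. By (4), $p_1\in(1,g^2)$ as well. Choose $a,\kappa>0$ with

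$$a^2<(p_1-1)(p_1^{-1}-g^{-2})=\lambda^4,\qquad\kappa^2<(p_1-1)(p_2^{-1}-g^{-2}).\tag{12}$$

Since $\eta=(p_1-1)/(1-\lambda^2)^2$, the supremum of $1+\kappa/(1-a)$ under (12) is

$$r(p_2):=1+\sqrt{\eta\,(p_2^{-1}-g^{-2})}.\tag{13}$$

For $\mu>0$, write the state as $x=(v,w,\mu s)$ and consider

$$\begin{aligned}v^+&=av+su_1+\omega_1,\\ w^+&=\kappa v+(1-s)u_2+\mu vu_3+\mu wu_4+\omega_2,\\ \mu s^+&=\mu u_5+\omega_3.\end{aligned}\tag{14}$$

This plant has the form (2). At $s=0$, no input can stop the noise from accumulating in $v$. At $s=1$, bounded inputs can barely stop $v$ from being amplified into $w$.

**Part II.** The entries of $\chi=(s,1-s,\mu v,\mu w)$ form a basis of the affine functions of $x$. Set

$$b=(1-s)^2+\mu^2v^2+\mu^2w^2,\qquad d=b+s^2=|\chi|^2,$$

$$H=\gamma P^{-1},\qquad L=-(a\chi_1,\kappa\chi_2,\kappa\chi_3,\kappa\chi_4,0)^\top e_1^\top H.$$

The polynomial $d-\frac12$ is SOS. Substitution into (14) gives

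$$\Theta Y=(b\,\Pi_0+s^2\Pi_1)H,\qquad\Pi_0=ae_1e_1^\top,\quad\Pi_1=\kappa e_2e_1^\top.\tag{15}$$

Every polynomial matrix $W$ of degree at most two equals $(\chi\otimes I)^\top\hat W(\chi\otimes I)$ for a constant matrix $\hat W$. Consequently,

$$\begin{bmatrix}k_1dI&W\\ \star&k_2dI\end{bmatrix}\text{ is SOS whenever }k_1,k_2>0\text{ and }k_1k_2\geq\|\hat W\|^2.\tag{16}$$

Because $1=\chi_1+\chi_2$, the matrix $\hat L$ can be chosen independently of $\mu$. Hence (3b) holds with $S_x=H^{-1}$ and $S_u=\bar u^{-2}I$, for some $\bar u$ that does not depend on $\mu$.

We now construct the data. The 23 entries of $\phi$ are distinct monomials, so there are 23 pairs $(x,u)$ with $u_5<0$ whose regressors form a basis of $\mathbb R^{23}$. Multiply these pairs by $\Lambda\geq1$. With zero noise, the successor of each pair has $s<0$. From there, $u_1,u_2,u_5$ can steer the state anywhere in one step. Thus a single noise-free trajectory with $T=45$ contains all the scaled pairs. Its Gram matrix $Z=\sum_i\phi_i\phi_i^\top$ satisfies $\lambda_{\min}(Z)\to\infty$ as $\Lambda\to\infty$.

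It remains to verify (3a). Condition (12) gives $\Pi_j^\top(P^{-1}-g^{-2}I)^{-1}\Pi_j\prec P-I$ for $j=0,1$. By Schur complements, there is $\delta>0$ with

$$\Omega_j:=\begin{bmatrix}H-\frac\gamma cI&\Pi_jH&0\\ \star&H&H\\0&H&\gamma I\end{bmatrix}\succeq2\delta I,\qquad j=0,1.$$

Take $\tau_i=\delta d/T$ and $R=\sigma^2I$. Apply the congruence $\left[\begin{smallmatrix}I&\Theta\\0&I\end{smallmatrix}\right]$ to the leading block of (3a). Since $x_{i+1}^d=\Theta\phi_i$, the matrix becomes

$$\begin{bmatrix}d(H-\frac\gamma cI-\delta I)&0&\Theta Y&0&0\\0&\frac\delta TdZ&Y&0&0\\ \star&\star&dH&\sigma L^\top&dH\\0&0&\star&\gamma dI&0\\0&0&\star&0&\gamma dI\end{bmatrix}.$$

By (15), this is the sum of the following matrices, placed on the blocks $(1,3,5)$, $(2,3)$ and $(3,4)$, respectively:

$$b\,\Omega_0+s^2\Omega_1-d\operatorname{diag}(\delta I,2\delta I,0),\qquad\begin{bmatrix}\frac\delta TdZ&Y\\ \star&\delta dI\end{bmatrix},\qquad\begin{bmatrix}\delta dI&\sigma L^\top\\ \star&\gamma dI\end{bmatrix}.$$

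The first is SOS because $d=b+s^2$. The other two are SOS by (16) when $\Lambda$ is large and $\sigma>0$ is small. We have therefore obtained data and a certificate for every $\mu>0$.

Put $x_0=\sqrt{\gamma/p_3}\,e_3$. Then $V(x_0)=\gamma$, so the original program is feasible at $x_0$. By (8), its optimal value is at least $|x_0|^2=\gamma/p_3$.

**Part III.** Fix $r_0<1+\kappa/(1-a)$, and let $\mu$ be small and the integer $N$ large. Consider any initial state and any causal controller with $|u_t|\le\bar u$. Put $h=\sqrt{1-\mu^2(1+\bar u)^2}$ and define the noise recursively by

$$(\omega_{1,t},\omega_{2,t})=\begin{cases}(0,h),&N\mid t,\\(h,0),&\text{otherwise},\end{cases}\qquad\omega_{3,t}=\mu\,(\mathbf 1_{N\mid t+1}-u_{5,t}).$$

Then $|\omega_t|\le1$, and $s_t=\mathbf 1_{N\mid t}$ for $t\geq1$.

Suppose that $|x_t|\le g^2$ for all large $t$. At every large multiple $t$ of $N$, the preceding $N-1$ steps have $s=0$. Hence

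$$v_t\geq h\,\frac{1-a^{N-1}}{1-a}-a^{N-1}g^2,\qquad w_{t+1}\geq\kappa v_t+h-\mu\bar ug^2.$$

The resulting lower bound on $w_{t+1}$ tends to $1+\kappa/(1-a)$ as $\mu\to0$ and $N\to\infty$. We fix $\mu$ and $N$, independently of the controller, so that it exceeds $r_0$. We conclude that

$$|x_t|>g^2\text{ infinitely often,}\quad\text{or}\quad w_t>r_0\text{ infinitely often.}\tag{17}$$

**Part IV.** For i), we may assume $\beta'\geq g^2$. Choose $\gamma\in(\beta',\beta)$, and choose $p_3$ so close to one that $\gamma/p_3\geq\beta'$. Then $\nu(x_0)=0$, and Part II gives both feasibility claims. Take $p_2=g^4/\beta$, which lies in $(1,g^2)$ by (6). Formula (13) gives

$$r(p_2)=1+\eta/g^2=\sqrt{\beta/p_2}.$$

We can thus choose $a,\kappa$ so that Part III applies with $r_0=\sqrt{\gamma/p_2}$. The state constraint is $\|x\|_P^2\le\gamma$. Since $P\succ I$ and $\gamma<g^4$, both alternatives in (17) violate it.

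For ii), take any $p_3\in(1,g^2)$ and $\gamma=p_3g^4$, so that the optimal value at $x_0$ is at least $g^4$. Since $r(p_2)\to\Gamma$ as $p_2\downarrow1$, we can choose $p_2,a,\kappa$ so that Part III applies with $r_0=r$. By (6), $r<g^2$, and (17) proves the claim. ∎

**Remark 2.** In Theorem 2, the weight $R$ and the constraint sets are part of the construction. The offline experiment is not subject to the online constraints, which [1] does not require either. The loss of control authority at particular states is essential. For a linear closed loop of fixed dimension satisfying (7), applying [7] entrywise gives an ultimate bound of order $g$.

## IV. General Storage Functions

A natural way to reduce the conservatism of (3) is to allow nonquadratic Lyapunov functions, as suggested in [2, Remark 5]. Inequality (9) remains valid for them, but the proof of (10b) does not. In this section, we determine what (7) alone implies.

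Let $\Gamma_n(g)$ be the supremum of $\limsup_t|x_t|$ over all maps $f:\mathbb R^n\to\mathbb R^n$ that have a storage function, and all trajectories $x_{t+1}=f(x_t)+\omega_t$ with $|\omega_t|\le1$. Requiring $V$ to be continuous would change nothing. Indeed, $\inf_x\{E(x)+g^2|z-f(x)|^2\}$ is again a storage function, and it differs from $g^2|z|^2$ by a finite concave function of $z$.

**Theorem 3.** *For all $g$ larger than an absolute constant,*

$$\Gamma_1(g)\asymp g^{3/2},\qquad\Gamma_2(g)\asymp\frac{g^2}{\log g},\qquad\Gamma_n(g)\asymp g^2\quad(n\geq3).$$

*The lower bounds hold already for maps $f(x)=K(x)x/d(x)$ with $d$ strictly SOS and $\deg K<\deg d$.*

We prove the upper bounds in Section IV-A and the lower bounds in Section IV-B.

### A. Upper Bounds

We call $z_0,\dots,z_{N-1}\in\mathbb R^n$ a *chain* if $|z_l-z_k|^2\geq|l-k|$ for all $k,l$. Let $N_n(g)$ be the largest length of a chain in the ball of radius $g$ about the origin. Clearly $N_1(g)\le2g+1$ and $N_n(g)\le4g^2+1$.

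**Lemma 3.** *$\Gamma_n(g)^2\le g^2(1+4N_n(g))$.*

*Proof.* Along a trajectory, the numbers $\varepsilon_t=E(x_t)/g^2$ are bounded by (9). Apply (7) at $x_t$ with the disturbance $x_s-f(x_t)$. For all times $s,t$, this gives

$$\varepsilon_s+|x_s|^2/g^2\le\varepsilon_t+(1+|x_s-x_{t+1}|)^2.\tag{18}$$

Put $\Delta=\limsup\varepsilon_t-\liminf\varepsilon_t$. Taking $s=t+1$ shows that $\limsup|x_t|^2\le g^2(1+\Delta)$.

Suppose $\Delta>4(N-1)$. Then there are $N$ levels $h_k=h_0+4k$ strictly between the two limits. For each of them, there is a time $t_k$ with $\varepsilon_{t_k}<h_k\le\varepsilon_{t_k+1}$. Set $z_k=x_{t_k+1}$. Inequality (18) with $(s,t)=(t_k+1,t_k)$ gives $|z_k|<g$. With $(s,t)=(t_l+1,t_k)$ and $l>k$, it gives

$$|z_l-z_k|\geq2\sqrt{l-k}-1\geq\sqrt{l-k}.$$

Thus $N\le N_n(g)$, and consequently $\Delta\le4N_n(g)$. ∎

This proves the upper bounds for $n\neq2$. Chains are noncontracting embeddings of a snowflaked path, as in Assouad's theory [13], and the plane is the critical dimension. The following lemma settles that case.

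**Lemma 4.** *$N_2(g)=O(g^2/\log^2g)$ as $g\to\infty$.*

*Proof.* For a planar chain, let $\delta(z)$ be the distance from $z$ to the chain. Let $\mathcal A_i$ be the infimum of $4^{-i}\operatorname{area}\{\delta\le2^{i-1}\}$ over chains of length $4^i$. In particular, $\mathcal A_0=\pi/4$.

Fix a chain of length $4^J$ and a scale $h=4^i$ with $0\le i<J$. Split the indices into blocks of $h$ consecutive integers. For each block $I$, define the compactly supported Lipschitz function

$$\psi_I(z)=\max_{0\le k<4^J}\big(h-\operatorname{dist}(k,I)-2|z-z_k|^2\big)_+.$$

It vanishes where $\delta\geq2^i$. We establish three further properties.

First, $\psi_I\geq h/2$ within distance $2^{i-1}$ of the points indexed by $I$. These points form a chain of length $4^i$, so that set has area at least $h\mathcal A_i$. The planar Gagliardo–Nirenberg inequality $\|\psi\|_{L^2}\le\frac12\|\nabla\psi\|_{L^1}$ gives

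$$\int|\nabla\psi_I|\geq h^{3/2}\sqrt{\mathcal A_i}.$$

Second, let $\psi_I(z)>0$, let $k$ attain the maximum, and put $r=|z-z_k|$. Comparison with a nearest chain point $z_l$ gives

$$2(r^2-\delta^2)\le|k-l|\le(r+\delta)^2.$$

Hence $r\le3\delta$, and $|\nabla\psi_I|\le12\delta$ almost everywhere.

Third, let $\psi_I(z)$ and $\psi_{I'}(z)$ both be positive, with maximizers $k$ and $k'$. Since $|k-k'|\le2|z-z_k|^2+2|z-z_{k'}|^2$, we obtain $\operatorname{dist}(I,I')<2h$. Hence at most three of the functions are positive at any point.

Summing over the $4^J/h$ blocks and dividing by $2^i$ now yields

$$4^J\sqrt{\mathcal A_i}\le36\int_{\{\delta<2^i\}}2^{-i}\delta.$$

The function $\sum_{i<J}2^{-i}\delta\,\mathbf 1_{\delta<2^i}$ is at most $2$ and vanishes where $\delta\geq2^{J-1}$. Summing over $i$ and taking the infimum over chains therefore gives

$$72\,\mathcal A_J\geq\sum_{i<J}\sqrt{\mathcal A_i}.$$

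By induction, $\sqrt{\mathcal A_J}\geq(J+1)/288$.

Finally, let a chain of length $N$ lie in the ball of radius $g>1$, where $4^J\le N<4^{J+1}$. Then $4^J-1\le4g^2$, so the $2^{J-1}$-neighborhood of the chain lies in the ball of radius $3g$. Thus $4^J\mathcal A_J\le9\pi g^2$. This gives $N\log^2N=O(g^2)$, and the claim follows. ∎

### B. Lower Bounds

We build a counter that the noise must advance step by step and that releases one large state at the end. The counter positions form a chain, so skipping positions saves at most a constant factor in noise energy.

**Part I: Counter positions.** Let $N=2^J$. For $n=1$, put $z_k=k$ for $0\le k<N$. For $n\geq2$, we distribute the binary digits $k_j$ of $k$ over the coordinates, as in the Morton order, and leave gaps as in Whitney's example [14]:

$$z_k=\sum_{j=0}^{J-1}k_j\ell_j\,e_{1+(j\bmod n)},\qquad\ell_j=2^{(j+1)/2}+\sum_{i<j,\ i\equiv j\ (\mathrm{mod}\ n)}\ell_i.$$

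In both cases, $z_0=0$, all coordinates are nonnegative, and

$$|(z_l-z_k)_+|^2\geq l-k\ \ (l>k),\qquad|(z_k+3e_1-z_{k+1})_+|\geq1.\tag{19}$$

This is clear for $n=1$. For $n\geq2$, let $j$ be the highest digit in which $l>k$ differ. The coordinate carrying that digit increases by at least $2^{(j+1)/2}>\sqrt{l-k}$, which gives the first inequality. For the second, $z_{k+1}-z_k=\sqrt2e_1$ when $k$ is even. When $k$ is odd, adding one sets a digit $j\geq1$ and clears all lower digits. The coordinate carrying digit $j-1$ then decreases by at least $\ell_{j-1}\geq1$.

The sums $\Sigma_j=\sum_{i\le j,\,i\equiv j}\ell_i$ satisfy $\Sigma_j=2\Sigma_{j-n}+2^{(j+1)/2}$, so

$$\Sigma_j=2^{(j+1)/2}\sum_{0\le i\le j/n}2^{i(1-n/2)}.$$

Hence $\max_k|z_k|$ is $O(\sqrt N\log N)$ for $n=2$ and $O(\sqrt N)$ for $n\geq3$. Put $\rho=g/12$, and take the largest $J$ with $\max_k|z_k|+4\le\rho$. Then $N$ is at least a constant times

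$$g\quad(n=1),\qquad g^2/\log^2g\quad(n=2),\qquad g^2\quad(n\geq3).\tag{20}$$

**Part II: A continuous system.** Let $\mathcal B_k$ be the open ball of radius $1/4$ about $\xi_k=z_k+3e_1$. These balls are disjoint. Write $k(x)=k$ on $\mathcal B_k$ and $k(x)=-1$ elsewhere. Set $y_k=z_{k+1}$ for $-1\le k\le N-2$, and $y_{N-1}=-\rho\sqrt N e_1$. Define

$$f_0(x)=\sum_{k=0}^{N-1}(1-4|x-\xi_k|)_+\,y_k,\qquad V_0(x)=|x|^2+2\rho^2(k(x)+1).$$

We claim that (7) holds for $f_0,V_0$ with $6\rho$ in place of $g$. Let $x'=f_0(x)+\omega$, $k=k(x)$ and $l=k(x')$. The claim is that

$$|x'|^2+2\rho^2(l-k)\le36\rho^2|\omega|^2.\tag{21}$$

Note that $f_0(x)=\theta y_k$ with $\theta\in[0,1]$, and that $|y_k|^2\le\rho^2(k+1)$. There are three cases.

- If $l=-1$, then $|x'|^2\le2\rho^2(k+1)+2|\omega|^2$, which gives (21).
- If $0\le l<k$, then $|x'|\le\rho$, and the left side of (21) is negative.
- If $l\geq\max\{k,0\}$, then $|\xi_l-\theta y_k|\geq\frac12\sqrt{l-k+1}$. For $k=N-1$, this holds because the distance is at least $3$. For $k\le N-2$, the distance is at least $|(\xi_l-z_{k+1})_+|$. By (19), this is at least $1$, $3$ or $\sqrt{l-k-1}$ when $l=k$, $l=k+1$ or $l\geq k+2$, respectively. It follows that $|\omega|\geq\frac14\sqrt{l-k+1}$. The left side of (21) is therefore at most $2\rho^2(l-k+1)\le32\rho^2|\omega|^2$.

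The eventually periodic sequence

$$0,\ \xi_0,\ \dots,\ \xi_{N-1},\ y_{N-1},\ \xi_0,\ \dots\tag{22}$$

is a trajectory of $f_0$ with disturbances of norm at most $3$.

**Part III: A rational system.** The matrix function $f_0(x)x^\top/|x|^2$, set to zero at the origin, is continuous with compact support. The functions $p(x)/(1+|x|^2)^\alpha$ with $\alpha\geq1$ and $\deg p<2\alpha$ form an algebra that separates points and has no common zero. By the Stone–Weierstrass theorem, it is dense in $C_0(\mathbb R^n)$. For every $\vartheta>0$, there is thus a map $f_1(x)=K(x)x/(1+|x|^2)^\alpha$ with $\deg K<2\alpha$ and $|f_1(x)-f_0(x)|\le\vartheta|x|$.

Choose $\vartheta$ so small that $72\rho^2\vartheta^2\le\frac12$ and that (22) is a trajectory of $f_1$ with disturbances of norm at most $4$. By Part II,

$$V_0(f_1(x)+\omega)\le V_0(x)-\tfrac12|x|^2+72\rho^2|\omega|^2.$$

Hence $2V_0$ is a storage function for $f_1$ with $g=12\rho$. The rescaled map $f(x)=f_1(8x)/8$ has the storage function $V_0(8x)/32$. It follows (22), divided by $8$, under disturbances of norm at most $1/2$. Therefore

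$$\Gamma_n(g)\geq g\sqrt N/96.$$

Together with (20), this completes the proof of Theorem 3. ∎

### C. Consequence for Bilinear Plants

In the following corollary, we show that the order $g^2$ can be unavoidable for every controller. The plant is known, its dimension depends on $g$, and the degree of the controller is unrestricted.

**Corollary 1.** *There is an absolute constant $C$ such that, for every large $g$, some plant (2) with $G=I$ has the following two properties. Under a rational state feedback without real poles, the closed loop has a storage function. For every causal controller, some admissible noise drives the state from $x_0=0$ to a norm of at least $g^2/C$.*

*Proof.* Take the map $f(\xi)=K(\xi)\xi/d(\xi)$ on $\mathbb R^3$ constructed above, with storage function $V$ and $d\geq1$. For $v\in\mathbb R^3$, expand over multi-indices $\iota$:

$$d(\xi)v-K(\xi)\xi=\sum_{|\iota|\le2\alpha}C_\iota\,\xi^\iota\begin{bmatrix}v\\ \xi\end{bmatrix}.$$

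Let the input $u$ consist of $v$ and one vector $u_\iota\in\mathbb R^6$ for each $\iota$. Let $\mathcal R(\xi,u)$ stack the following residuals:

- $u_0-(v,\xi)$;
- $u_\iota-\xi_ju_{\iota-e_j}$ for each $\iota\neq0$, with one fixed coordinate $j$ such that $\iota_j>0$;
- $\sum_\iota C_\iota u_\iota$.

The plant with state $x=(\xi,\zeta)$ and dynamics

$$\xi^+=v+\omega',\qquad\zeta^+=\Lambda\mathcal R(\xi,u)+\omega''$$

has the form (2). The feedback $v=f(\xi)$, $u_\iota=\xi^\iota(f(\xi),\xi)$ makes $\mathcal R$ vanish. Its closed loop has the storage function $V(\xi)+|\zeta|^2$.

Now consider any causal controller, and set $\omega''=0$. If $|\xi|\le g^2$ and $|\zeta^+|\le g^2$, then $|\mathcal R|\le g^2/\Lambda$. Induction on $|\iota|$ gives $u_\iota=\xi^\iota(v,\xi)+O(1/\Lambda)$, uniformly in $\xi$ and $u$. The last residual then gives $|v-f(\xi)|\le1/2$ once $\Lambda$ is large enough. Until the norm of the state exceeds $g^2$, noise with $|\omega'|\le1$ can therefore force $\xi$ along the rescaled sequence (22). That sequence reaches the norm $g\sqrt N/96\geq g^2/C$. ∎

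## V. Numerical Example

The table compares the constants of [1] with those of Theorem 1. Its entries are rounded evaluations of (4) and (5), not simulations.

| $c/q=g^2$ | Threshold $g^4$ in [1] | Optimal threshold $\beta$ | Radius $g^2$ from [1] | Optimal radius $\Gamma$ |
|---|---|---|---|---|
| $10$ | $100$ | $39.6$ | $10$ | $6.16$ |
| $500$ | $2.5\cdot10^5$ | $1.45\cdot10^4$ | $500$ | $119$ |
| $10^4$ | $10^8$ | $1.30\cdot10^6$ | $10^4$ | $1136$ |

The middle row corresponds to the tuning $c=5$, $Q=0.01$ used in [1]. There, the threshold drops by a factor of about $17$ and the guaranteed radius by a factor of about $4.2$.

## VI. Conclusion

We determined how far the noise guarantees of bilinear data-driven min-max MPC can be improved as functions of $c$, $\lambda_{\min}(Q)$ and $\lambda_{\min}(G)$. The optimal threshold is $q\epsilon^2\beta$, and the optimal ultimate bound is $\epsilon\Gamma$. A convex tightening of the original program attains both, and no causal controller improves either in the worst case. With general storage functions, the order $g^2$ of the original analysis is optimal exactly in dimensions three and higher. We leave open whether Corollary 1 holds for bilinear plants of a fixed dimension.
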